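# SYMMETRY AND STRONG CONVERGENCE OF PROXIMAL THRESHOLDING FOR LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the thresholded Landweber iteration in which each coefficient in an orthonormal basis is processed by an arbitrary nondecreasing nonexpansive rule fixing 0. A sequence of rules is called admissible if the iteration converges strongly for every solvable penalized least-squares problem whose operator has norm less than 1. We determine all the sequences that stay admissible when finitely many rules are changed, and all the admissible sequences that contain three soft thresholders. They are those that satisfy either a coercivity condition or a symmetry condition: only boundedly many rules may be markedly lopsided at any one energy level. When a single rule $\varrho$ is used and $\mathrm{Id}-\varrho$ has power-type behavior on each side of 0, admissibility holds if and only if the two orders of vanishing agree. Under regularity and monotonicity assumptions, an integral test gives the exact amount of asymmetry that a single rule can bear.

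## 1 Problem formulation

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and orthonormal basis $(e_k)_{k\in\mathbb N}$, and write $x(k)=\langle x\mid e_k\rangle$. A *rule* is a nondecreasing nonexpansive function $\varrho\colon\mathbb R\to\mathbb R$ with $\varrho(0)=0$. By [6, Proposition 2.4], the rules are the proximity operators of the lower semicontinuous convex functions $\phi\colon\mathbb R\to[0,+\infty]$ with $\phi(0)=0$. The basic example is the *soft thresholder* at a level $\omega\in\,]0,+\infty[$, which corresponds to $\phi=\omega|\cdot|$.

Fix rules $\varrho_k=\operatorname{prox}_{\phi_k}$ and set $R\colon x\mapsto\sum_k\varrho_k(x(k))e_k$. Given a real Hilbert space $\mathcal G$, a linear operator $T\colon\mathcal H\to\mathcal G$ with $\|T\|<1$, and $z\in\mathcal G$, the solutions to

$$\underset{x\in\mathcal H}{\text{minimize}}\quad\frac12\|Tx-z\|^2+\sum_{k\in\mathbb N}\phi_k(x(k))\tag{1.1}$$

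are the fixed points of the iteration

$$x_0\in\mathcal H,\qquad x_{n+1}=R\big(x_n+T^*(z-Tx_n)\big).\tag{1.2}$$

If a solution exists, $(x_n)$ converges weakly to one [8]. Strong convergence was first proved for power penalties.

**Proposition 1.1** [9, Theorem 3.1] *If $\phi_k=\omega_k|\cdot|^p$, where $p\in[1,2]$ and $\inf_k\omega_k>0$, then (1.2) converges strongly.*

Combettes and Pesquet [6] asked which other rules can be used. They obtained strong convergence, even for general smooth data terms and variable steps, when each $\varrho_k$ vanishes on a fixed neighborhood of 0 or $\phi_k$ obeys a uniform lower bound on its curvature. Later refinements [4, 7, 10] also require the penalties to grow uniformly near 0. Such assumptions make the orbits compact.

A different source of strong convergence is known for gradient flows: Bruck [5] showed that evenness of the objective suffices, and Okochi [13] allowed evenness up to a constant dilation. These results do not cover (1.1), since a single soft thresholder can make the objective completely one-sided around a solution. Without any assumption, convex descent methods may converge only weakly [1, 2, 11], but those examples use specially built nonseparable functions or cones. This leaves the following question.

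**Problem 1.2** Call $(\varrho_k)_{k\in\mathbb N}$ *admissible* if (1.2) converges strongly for every $x_0$ and every $(\mathcal G,T,z)$ such that $\|T\|<1$ and (1.1) has a solution. Which sequences are admissible?

Our main result (Theorem 4.1) answers this question for every sequence that contains at least three soft thresholders, the other rules being arbitrary. Admissibility then holds if and only if one of two explicit conditions does. The first, (C), is a coercivity condition that contains the assumptions of [6]. The second, (S), requires no growth at all. It bounds the number of rules that are lopsided at a common energy level. Under (S) the orbits even have finite quadratic variation. The same alternative characterizes, among all sequences, those whose admissibility survives every change of finitely many rules.

Without soft thresholders a finer phenomenon appears. For a single regular rule, unbounded asymmetry can be tolerated, and the borderline is an integral test (Theorem 5.2). In particular, replacing three rules of an admissible sequence by soft thresholders can destroy strong convergence. For a single rule of power type, Problem 1.2 is solved in Corollary 5.4. We do not characterize admissibility for every sequence, and we consider only least-squares data and the iteration (1.2).

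Section 2 introduces the two conditions. Section 3 contains the inequality on which the sufficiency of (S) rests. The main theorem is proved in Section 4, and single rules are treated in Section 5.

## 2 Lopsided rules

We write $\xi^\pm=\max\{\pm\xi,0\}$. If $\varrho=\operatorname{prox}_\phi$ is a rule, so is $g=\mathrm{Id}-\varrho$. For $t\in\mathbb R$, set

$$D_{\varrho,t}\colon s\mapsto\int_0^s\big(g(t+\sigma)-g(t)\big)\,d\sigma.\tag{2.1}$$

This is the Bregman distance at $t$ of the Moreau envelope of $\phi$. The function $D=D_{\varrho,t}$ is convex, $0\le D(s)\le s^2/2$, and, for all $a,b\in\mathbb R$ and $\lambda\in[0,1]$,

$$D(\lambda a)\le\lambda D(a),\qquad D'(a)^2\le aD'(a),\qquad D'(a)b\le aD'(a)+D(b).\tag{2.2}$$

**Definition 2.1** Let $\varepsilon\in\,]0,1[$ and $E>0$. A rule $\varrho$ is *$\varepsilon$-lopsided at level $E$* if there exist $t,s\in[-\varepsilon,\varepsilon]$ such that

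$$D_{\varrho,t}(-s)\le E\le D_{\varrho,t}(\varepsilon s).\tag{2.3}$$

Thus the interval $\{D_{\varrho,t}\le E\}$ reaches at least $1/\varepsilon$ times farther on one side of 0 than on the other.

**Definition 2.2** Set $g_k=\mathrm{Id}-\varrho_k$ and $\sigma_k(c)=\max\{|\xi| : |\xi|\le1,\ |g_k(\xi)|\le c|\xi|\}$. We consider two conditions.

- **(C)** There exists $c>0$ such that $\sum_k\sigma_k(c)^2<+\infty$.
- **(S)** There exist $\varepsilon\in\,]0,1[$ and $d\in\mathbb N$ such that, for every $E>0$, at most $d$ indices $k$ have $\varrho_k$ $\varepsilon$-lopsided at level $E$.

Neither condition is affected by a change of finitely many rules. The assumptions of [6, Problem 1.3] give $\sigma_k(c)\equiv0$ for small $c$, by [6, Proposition 2.8].

**Example 2.3** If $D_{\varrho,t}(s)\le MD_{\varrho,t}(-s)$ for all $t,s\in[-\varepsilon,\varepsilon]$ and $\varepsilon M<1$, then (2.2) shows that $\varrho$ is $\varepsilon$-lopsided at no level.

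(i) Condition (S) holds if, apart from finitely many arbitrary rules, each $\varrho_k$ vanishes on a fixed neighborhood of 0 or comes from a finite sum $\phi_k=\sum_l\tau_{k,l}|\cdot|^{p_{k,l}}$. Here the $\tau_{k,l}\ge0$ are arbitrary and the exponents lie in a fixed compact subset of $]1,+\infty[$.

In the first case $D_{\varrho_k,t}(s)=s^2/2$ for small $t$ and $s$. In the second, the weights $\phi_k''$ are uniformly doubling, so $b_x(y)=\phi_k(x+y)-\phi_k(x)-\phi_k'(x)y$ satisfies $b_x(y)\le Mb_x(-y)$ with a fixed $M\ge1$. This inequality passes to $D_{\varrho_k,t}(s)=\min_y\big(b_{\varrho_k(t)}(y)+(s-y)^2/2\big)$.

(ii) The identity rules satisfy (S) but not (C). The penalties $\phi_k(\xi)=((|\xi|-2^{-k})^+)^2/2$ satisfy (C) but not (S), as is seen by taking $t=s=2^{-k}$ in (2.3).

We next put (1.2) in a centered form. For $h\in\mathcal H$ and a bounded linear operator $B\colon\mathcal H\to\mathcal G$, set

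$$D_k=D_{\varrho_k,h(k)},\qquad\mathcal D(w)=\sum_kD_k(w(k)),\qquad F(w)=\mathcal D(w)+\tfrac12\|Bw\|^2,\tag{2.4}$$

and consider the iteration

$$w_{n+1}=(\mathrm{Id}+B^*B)^{-1}\big(w_n-\nabla\mathcal D(w_n)\big).\tag{2.5}$$

**Lemma 2.4** *The sequence $(\varrho_k)$ is admissible if and only if all the orbits of (2.5) converge strongly whenever $h-Rh\in\operatorname{ran}B^*$.*

*Proof.* The formula $B=T(\mathrm{Id}-T^*T)^{-1/2}$ is a bijection from the operators of norm less than 1 onto the bounded operators. It satisfies $(\mathrm{Id}+B^*B)^{-1}=\mathrm{Id}-T^*T$ and $\operatorname{ran}B^*=\operatorname{ran}T^*$.

If $\bar x$ solves (1.1), put $h=\bar x+T^*(z-T\bar x)$. Then $\bar x=Rh$ and $h-Rh\in\operatorname{ran}T^*$. Since $R(h+w)-Rh=w-\nabla\mathcal D(w)$, the invertible substitution $w_n=(\mathrm{Id}-T^*T)(x_n-\bar x)$ turns (1.2) into (2.5). Conversely, if $h-Rh=T^*\zeta$, then $h$ arises in this way from $z=\zeta+TRh$ and $\bar x=Rh$. $\square$

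**Lemma 2.5** *Let $(w_n)$ satisfy (2.5) and set $\ell_n=\|w_n\|^2-\|w_{n+1}\|^2$. Then $(w_n)$ converges weakly, $(F(w_n))$ is nonincreasing, and, for $n<m$ and $y\in\mathcal H$,*

$$\|w_m-y\|^2+2(m-n)F(w_m)\le\|w_n-y\|^2+2(m-n)F(y).\tag{2.6}$$

*Moreover,*

$$F(w_{n+1})\le\ell_n/2,\qquad\|\nabla\mathcal D(w_n)\|^2\le\langle w_n\mid\nabla\mathcal D(w_n)\rangle\le\ell_n,\qquad\|w_{n+1}-w_n\|^2\le2\ell_n.\tag{2.7}$$

*Proof.* The gradient $\nabla\mathcal D$ is 1-Lipschitz and $F\ge F(0)=0$. Hence (2.5) is a forward-backward iteration and converges weakly [8, Theorem 3.4]. For $m=n+1$, (2.6) is the standard proximal gradient inequality [3, Lemma 2.3]. Taking $y=w_n$ gives monotonicity, and summation gives (2.6) in general. Taking $y=0$ gives the first part of (2.7).

Set $G=\nabla\mathcal D(w_n)$. By (2.2), $\|G\|^2\le\langle w_n\mid G\rangle$. Taking squared norms in $w_n-G=w_{n+1}+B^*Bw_{n+1}$ yields $\ell_n\ge\langle w_n\mid G\rangle+\|B^*Bw_{n+1}\|^2$. The rest of (2.7) follows. $\square$

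## 3 Nonnegative factorizations

For an even objective, the scalar product of an increment with any later iterate is $O(\ell_n)$. This is the substance of Bruck's argument [5]. We show that its conclusion persists if these products contain a further term of arbitrary size, provided that this term has a nonnegative factorization with boundedly many factors in use at a time.

**Theorem 3.1** *Let $(w_n)$ be a sequence in $\mathcal H$, set $\ell_n=\|w_n\|^2-\|w_{n+1}\|^2$, and let $K\ge1$ and $d\in\mathbb N$. Let $(J_i)$ be a family of intervals of $\mathbb N$, and let $\lambda_i,\xi_i\colon\mathbb N\to[0,+\infty[$ vanish outside $J_i$. Suppose that:*

*(i) every integer belongs to $J_i$ for at most $d$ indices $i$;*

*(ii) $\|w_{n+1}-w_n\|^2\le K\ell_n$ for every $n$;*

*(iii) $\big|\langle w_{n+1}-w_n\mid w_m\rangle-\sum_i\lambda_i(n)\xi_i(m)\big|\le K\ell_n$ whenever $n<m$.*

*Then there exists $C$, depending only on $d$ and $K$, such that*

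$$\|w_n-w_m\|^2\le C\big(\|w_n\|^2-\|w_m\|^2\big)\qquad(n\le m).\tag{3.1}$$

*Proof.* For an interval $I=\{r,\dots,s\}$, set

$$\Delta(I)=w_{s+1}-w_r,\qquad\ell(I)=\sum_{n\in I}\ell_n,\qquad A(I)=\{i : I\subset J_i\}.$$

Given $\tau\in\,]0,1[$, call $S\subset A(I)$ *$\tau$-rigid on $I$* if there are numbers $\mu_i\ge0$ such that

$$(\forall m\in I)\qquad\Big|\sum_{i\in S}\mu_i\xi_i(m)-1\Big|\le\tau.\tag{3.2}$$

The empty set is not rigid. Let $\operatorname{rk}_\tau(I)$ be the cardinality of $A(I)$ plus the number of $\tau$-rigid sets on $I$. This number does not decrease when $I$ shrinks or $\tau$ grows, and it is less than $N=d+2^d+1$. Put $\tau_c=2^{c-N-1}$. We prove by descending induction on $c\in\{0,\dots,N\}$ that there exists $C_c=C_c(d,K)$ such that

$$\operatorname{rk}_{\tau_c}(I)\ge c\quad\Rightarrow\quad\|\Delta(I)\|^2\le C_c\,\ell(I).\tag{3.3}$$

The case $c=N$ is vacuous and the case $c=0$ is (3.1). Assume (3.3) for $c+1$, set $\tau=\tau_c$, and let $I=\{r,\dots,s\}$ satisfy $\operatorname{rk}_\tau(I)\ge c$.

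*Step 1: blocks.* Call a subinterval $J$ of $I$ *full* if $\operatorname{rk}_{2\tau}(J)\le c$. We always have $A(I)\subset A(J)$, and every $\tau$-rigid set on $I$ is $2\tau$-rigid on $J$. Counting shows that, for a full $J$,

$$A(J)=A(I),\ \text{ and the $2\tau$-rigid sets on $J$ are exactly the $\tau$-rigid sets on $I$.}\tag{3.4}$$

The induction hypothesis applies to every subinterval that is not full.

Starting from the left, cut $I$ into shortest full intervals $I_1,\dots,I_q$ and a remainder $I_{q+1}$ that is empty or not full. After its last point is removed, each block is empty or not full. Hence an interval $J$ contained in three consecutive blocks is the union of at most three intervals that are not full and three singletons. By (ii),

$$\|\Delta(J)\|^2\le C'\ell(J),\qquad C'=6\max\{C_{c+1},K\}.\tag{3.5}$$

We may therefore assume that $q\ge3$.

*Step 2: factors that are comparable on all blocks.* Let $U$ be the union of the inclusion-minimal $\tau$-rigid sets on $I$. Let $i$ belong to such a set $S$, with coefficients as in (3.2), and let $j\le q$. By minimality and (3.4), $S\setminus\{i\}$ is not $2\tau$-rigid on $I_j$. So $\mu_i\xi_i>\tau$ somewhere on $I_j$, whereas $\mu_i\xi_i\le2$ on $I$. Thus

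$$\max_I\xi_i\le\frac2\tau\max_{I_j}\xi_i\qquad(i\in U,\ j\le q).\tag{3.6}$$

*Step 3: elimination of the other factors.* The set $Z=A(I)\setminus U$ contains no minimal rigid set, so it is not $2\tau$-rigid on $I_q$. In $\ell^\infty(I_q)$, the constant 1 is therefore at distance at least $\tau$ from the convex cone generated by $(\xi_i)_{i\in Z}$. Separation provides real numbers $(\nu_m)_{m\in I_q}$ such that

$$\sum_m\nu_m=1,\qquad\sum_m|\nu_m|\le\frac1\tau,\qquad\sum_m\nu_m\xi_i(m)\le0\quad(i\in Z).\tag{3.7}$$

Set $y=\sum_{m\in I_q}\nu_mw_m$.

*Step 4: summation.* Let $j\le q-2$ and $\Lambda_{i,j}=\sum_{n\in I_j}\lambda_i(n)$. If $\Lambda_{i,j}\xi_i(m)\ne0$ for some $m\in I_q$, then $J_i\supset I_{q-1}$, so $i\in A(I)$ by (3.4). Hence (iii), (3.7), and (3.6) give

$$\langle\Delta(I_j)\mid y\rangle\le\frac K\tau\ell(I_j)+\frac2{\tau^2}\sum_{i\in U}\Lambda_{i,j}\max_{I_{j+1}}\xi_i.\tag{3.8}$$

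Let $a=\min I_j$, $b=\min I_{j+1}$, and $m\in I_{j+1}$. By (3.5),

$$2\langle\Delta(I_j)\mid w_m\rangle=\|w_m-w_a\|^2-\|w_m-w_b\|^2-\ell(I_j)\le C'\ell(I_j\cup I_{j+1}).$$

All the products in (iii) are nonnegative, so each of them satisfies

$$\Lambda_{i,j}\xi_i(m)\le\langle\Delta(I_j)\mid w_m\rangle+K\ell(I_j)\le(C'+K)\,\ell(I_j\cup I_{j+1}).$$

Insert this into (3.8), use $\operatorname{card}U\le d$, and sum over $j\le q-2$. With $p=\min I_{q-1}$, we get $\langle w_p-w_r\mid y\rangle\le C''\ell(I)$, where $C''$ depends only on $d$ and $K$.

By (3.5) and (3.7), both $\|y-w_p\|^2$ and $\|y-w_{s+1}\|^2$ are at most $C'\ell(I)/\tau^2$. Finally,

$$\|y-w_r\|^2=\|y-w_p\|^2+\|w_r\|^2-\|w_p\|^2+2\langle w_p-w_r\mid y\rangle\le(C'/\tau^2+1+2C'')\,\ell(I).$$

The triangle inequality yields (3.3). $\square$

**Remark 3.2** Nonnegativity is essential. The planar sequence $w_n=\cos^n\!\theta\,(\cos n\theta,\sin n\theta)$ satisfies (ii) with $K=1$ and (iii) with two signed factors, yet the constant in (3.1) blows up as $\theta\to0$. The gap between rank and nonnegative rank is familiar from extended formulations of polytopes [14]. An inequality of the form (3.1) was proved by other means for products of projections onto subspaces of finite dimension or codimension in [12].

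## 4 Iterative thresholding

**Theorem 4.1** *Let $(\varrho_k)_{k\in\mathbb N}$ be any sequence of rules. The following are equivalent.*

*(i) Every sequence obtained from $(\varrho_k)$ by changing finitely many rules is admissible.*

*(ii) Some sequence obtained in this way contains at least three soft thresholders and is admissible.*

*(iii) Condition (C) or condition (S) holds.*

*In particular, a sequence with at least three soft thresholders is admissible if and only if (C) or (S) holds. Under (S), if (1.1) has a solution, every orbit of (1.2) satisfies*

$$\sup_{n_0<n_1<\cdots}\ \sum_j\|x_{n_{j+1}}-x_{n_j}\|^2<+\infty.\tag{4.1}$$

The implication (i)⇒(ii) is trivial. Since (C) and (S) are insensitive to finitely many changes, it remains to prove that each of them is sufficient, and that one of them is necessary when $\varrho_0,\varrho_1,\varrho_2$ are soft thresholders.

### 4.1 Sufficiency

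Let $(w_n)$ be an orbit of (2.5).

*Suppose that (C) holds.* Put $r=1+\|h\|+\|w_0\|$. For all large $k$ we have $\sigma_k(c)<1$, and monotonicity of $g_k$ then gives $|\xi|\le\sigma_k(c)+(r/c)|g_k(\xi)|$ for $|\xi|\le r$. Taking $\xi=h(k)+w_n(k)$, we obtain

$$|w_n(k)|\le\sigma_k(c)+(1+r/c)|h(k)|+(r/c)\,|D_k'(w_n(k))|.$$

Since $\nabla\mathcal D(w_n)\to0$ by (2.7), it follows that $\lim_N\limsup_n\sum_{k>N}|w_n(k)|^2=0$. The weak convergence is therefore strong.

*Suppose that (S) holds.* It suffices to prove (3.1). This makes $(w_n)$ a Cauchy sequence, and it gives (4.1) by telescoping.

Set $E_n=F(w_{n+1})\le\ell_n/2$. If some $E_n$ vanishes, the orbit is eventually constant by (2.6), and (3.1) follows from (2.7). So assume that every $E_n$ is positive. Call $k$ *active at time $n$* if $|h(k)|>\varepsilon$ or if $\varrho_k$ is $\varepsilon$-lopsided at level $E_n$. At most $d'=d+\operatorname{card}\{k:|h(k)|>\varepsilon\}$ indices are active at any time.

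Fix $n<m$, set $\pi_k=D_k'(w_n(k))\,w_m(k)$, and let $Q$ be the set of indices that are active at all the times $n,\dots,m-1$. By (2.5),

$$\langle w_{n+1}-w_n\mid w_m\rangle=\sum_{k\in Q}\pi_k^-+\sum_{k\notin Q}\pi_k^--\sum_k\pi_k^+-\langle Bw_{n+1}\mid Bw_m\rangle.\tag{4.2}$$

The last term has modulus at most $F(w_{n+1})+F(w_m)\le\ell_n$. Moreover, (2.2) and (2.7) give $\sum_k\pi_k^+\le\ell_n+F(w_m)\le2\ell_n$.

To bound the second sum, put $\gamma=\varepsilon/(1+\|w_0\|)$ and

$$a_k=D_k(\gamma w_m(k)),\qquad b_k=D_k(-\varepsilon\gamma w_m(k)).$$

Let $k\notin Q$. Then $|h(k)|\le\varepsilon$, so $\varrho_k$ is $\varepsilon$-lopsided at every positive level in $[a_k,b_k]$. On the other hand, it is not lopsided at level $E_p$ for some $p\in\{n,\dots,m-1\}$. Since $a_k\le F(w_m)\le E_p$, we must have $b_k<E_p\le E_n$.

The intervals $]a_k,b_k]$, for $k\notin Q$, thus lie in $]0,E_n]$, and by (S) they cover each point at most $d$ times. Hence

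$$\sum_{k\notin Q}b_k\le\sum_ka_k+dE_n\le(d+1)E_n.$$

Applying (2.2) with $b=-\varepsilon\gamma w_m(k)$, we conclude that

$$\sum_{k\notin Q}\pi_k^-\le\frac{d+2}{\varepsilon\gamma}\,\ell_n.$$

It remains to factor the first sum in (4.2). Let $i$ range over the triples $(k,P,\pm)$, where $P$ is a maximal interval of times at which $k$ is active. Set $J_i=P\cup(P+1)$ and

$$\lambda_i(n)=1_P(n)\,\big(D_k'(w_n(k))\big)^\pm,\qquad\xi_i(m)=1_{P+1}(m)\,\big(w_m(k)\big)^\mp.$$

For $n<m$, we have $\sum_i\lambda_i(n)\xi_i(m)=\sum_{k\in Q}\pi_k^-$. Each integer belongs to $J_i$ for at most $4d'$ indices $i$. In view of (2.7), Theorem 3.1 applies. $\square$

### 4.2 A criterion for the failure of strong convergence

As in the examples of Baillon [1] and Hundal [11], we make an orbit turn through infinitely many orthogonal directions. Let $(y_m)_{m\ge1}$ be orthonormal, and let $(L_m)_{m\ge1}$ be a nondecreasing sequence of integers with $L_1\ge2$ and $\sum1/L_m<+\infty$. Fix $j_1\in\mathbb N$, set $j_{m+1}=j_m+L_m$, and call $\{j_m,\dots,j_{m+1}-1\}$ *stage $m$*. For $j$ in stage $m$, set $\theta_j=\pi/(2L_m)$, $a_j=(j-j_m)\theta_j$, and

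$$p_j=\cos a_j\,y_m+\sin a_j\,y_{m+1},\qquad r_j=-\sin a_j\,y_m+\cos a_j\,y_{m+1}.\tag{4.3}$$

Then $p_{j+1}=\cos\theta_j\,p_j+\sin\theta_j\,r_j$, $\sum\theta_j^2<+\infty$, and $p_j\rightharpoonup0$.

**Lemma 4.2** *Let $F$ be as in (2.4). Suppose that there are a constant $C$ and numbers $W_j\in\,]0,1]$ such that, for all large $j$:*

*(a) $\langle v\mid r_j\rangle\ge-C\big(\theta_j+\sqrt{F(v)/W_j}\big)$ whenever $\|v\|\le1$;*

*(b) some $q_j\in\mathcal H$ satisfies $\|q_j-p_j\|\le C\theta_j^2$ and $F(q_j)\le CW_j\theta_j^2$.*

*Then some orbit of (2.5) does not converge strongly.*

*Proof.* Take $J$ large and start from $u_J=p_J/2$. For $j>J$, let $u_j$ be obtained from $u_{j-1}$ by $\lceil1/W_j\rceil$ iterations, and set $\delta_j=\|u_{j-1}\|^2-\|u_j\|^2$. Then $\sum\delta_j\le1/4$. Using (2.6) with $y=0$ and with $y=q_j$, we get

$$F(u_j)\le W_j\delta_j,\qquad\langle u_j\mid p_j\rangle\ge\langle u_{j-1}\mid p_j\rangle-\delta_j/2-3C\theta_j^2.$$

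By (a), it follows that

$$\langle u_j\mid p_{j+1}\rangle\ge\langle u_j\mid p_j\rangle-\theta_j^2-C\theta_j\big(\theta_j+\sqrt{\delta_j}\big)\ge\langle u_{j-1}\mid p_j\rangle-\delta_j-C'\theta_j^2,$$

where $C'$ depends only on $C$. Since $\langle u_J\mid p_{J+1}\rangle=(\cos\theta_J)/2$, summation gives $\langle u_j\mid p_{j+1}\rangle\ge1/8$ for every $j\ge J$ if $J$ is large enough. As $p_j\rightharpoonup0$, the sequence $(u_j)$ has no strong limit. $\square$

Property (a) will come from the following observation. Suppose that $D_k(\theta s)\ge W>0$ with $\theta>0$, and that

$$F(v)\ge D_k(v(k))+\tfrac12W\big(v(k)/s+\nu\big)^2.$$

Then

$$\min\{1,\nu^-\}\le\theta+\sqrt{2F(v)/W}.\tag{4.4}$$

This is clear if $F(v)\ge W$. Otherwise $D_k(v(k))<W$, so $v(k)/s<\theta$, and the quadratic term gives the claim.

### 4.3 Necessity

Let $\varrho_0,\varrho_1,\varrho_2$ be soft thresholders at levels $\omega_0,\omega_1,\omega_2$, and suppose that (C) and (S) both fail. The failure of (C) supplies directions that are almost unpenalized:

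(4.5) *For every $\kappa>0$, there is a finitely supported unit vector $y$, supported outside any prescribed finite set, with $\sum_kD_{\varrho_k,0}(y(k))\le\kappa$.*

To see this, take $c=\kappa/2$ and finitely many maximizers $\xi_k$ in the definition of $\sigma_k(c)$ with $1\le\sum\xi_k^2\le2$. Then $\sum D_{\varrho_k,0}(\xi_k)\le2c$, and we normalize.

The lopsided rules will turn the orbit within each stage. Their levels may be arbitrarily far apart, and coordinates 0 and 1 will serve alternately to link successive stages. Coordinate 2 will accommodate the range condition of Lemma 2.4.

*Parameters.* Let $L_m=2^m$ and $\vartheta_m=\pi/(2L_m)$. Choose $\eta_m\in\,]0,\vartheta_m^2]$ decreasing so fast that

$$\sum_{m'>m}2\eta_{m'}\vartheta_{m'}^{-2}\le\eta_m\vartheta_m.\tag{4.6}$$

Set $\kappa_0=1$. We make the following choices for $m=1,2,\dots$, always using basis indices that exceed 2 and have not been used before.

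Let $\varepsilon=\min\{\kappa_{m-1}\eta_m^2,\ (2^{-L_m}\vartheta_m^3)^2\}$. Since (S) fails, there are a level $V_m>0$ and distinct indices $k(j)$, for $j$ in stage $m$, such that $\varrho_{k(j)}$ is $\varepsilon$-lopsided at level $V_m$. Let $t_j$ and $s_j'$ be as in (2.3), and set

$$s_j=\sqrt\varepsilon\,s_j',\qquad W_j=2^{-(j-j_m)}V_m,\qquad\kappa_m=2^{-L_m}\vartheta_m^3V_m.$$

Then use (4.5) with $\kappa=\kappa_m$ to choose unit vectors $y_m$ and $f_m$ with disjoint supports.

Since $|t_j|\le\vartheta_m^3$ in stage $m$, we may define

$$h=\omega_0e_0+\omega_1e_1+(\omega_2+1)e_2+\sum_jt_je_{k(j)}.$$

With the notation (2.4), we have $\mathcal D(y_m),\mathcal D(f_m)\le\kappa_m$. For $j$ in stage $m$, (2.2) and (2.3) give

$$D_{k(j)}(\vartheta_ms_j)\ge V_m,\quad D_{k(j)}(-s_j)\le\kappa_m,\quad|s_j|\le\vartheta_m^3,\quad V_m\le\kappa_{m-1}\eta_m^2,\quad L_m\kappa_m\le W_j\theta_j^2.\tag{4.7}$$

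In particular, $(\kappa_m)$ decreases. The function $D_2$ vanishes on $[-1,1]$. For $c\in\{0,1\}$, the function $D_c$ vanishes on $[0,+\infty[$ and is bounded below by a positive multiple of $s^2$ on $[-1,0]$.

*The operator.* Set $\alpha_m=\langle\cdot\mid y_m\rangle$ and $\beta_m=\vartheta_m^{-2}\langle\cdot\mid f_m\rangle$. For $j$ in stage $m$, set $\nu_j=\cos a_j\,\beta_m-\sin a_j\,\alpha_m$. Let $Bv\in\ell^2$ have the following components:

1. $\langle v\mid h-Rh\rangle$;
2. $v(c)-\sum_{m\equiv c\ (\mathrm{mod}\ 2)}\eta_m\big(\alpha_{m+1}(v)-\beta_m(v)\big)$, for $c\in\{0,1\}$;
3. $\sqrt{W_j}\,\big(v(k(j))/s_j+\nu_j(v)\big)$, for every $j$;
4. $\sqrt{\kappa_m}\,\alpha_m(v)$ and $\sqrt{\kappa_m}\,\beta_m(v)$, for every $m$.

By (4.7), $V_m\le\vartheta_m^2s_j^2\le\vartheta_m^8$. Together with (4.6), this shows that the squared norms of these functionals are summable. Thus $B$ is a Hilbert–Schmidt operator. The first component ensures that $h-Rh\in\operatorname{ran}B^*$.

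*Property (a).* Let $\|v\|\le1$, let $j$ be in stage $m$, and let $c\in\{0,1\}$ have the parity of $m$. Below, $C$ denotes constants independent of $v$ and $j$.

The component of type 2 with index $c$ has modulus at most $\sqrt{2F(v)}$, and $v(c)\ge-C\sqrt{F(v)}$. For $m'\le m-2$, the components of type 4 bound $|\alpha_{m'+1}(v)|$ and $|\beta_{m'}(v)|$ by $\sqrt{2F(v)/\kappa_{m-1}}$. The terms with $m'>m$ are bounded by (4.6). Isolating the $m$th term and using (4.7), we find

$$\alpha_{m+1}(v)-\beta_m(v)\ge-\vartheta_m-\frac C{\eta_m}\sqrt{\frac{F(v)}{\kappa_{m-1}}}\ge-\theta_j-C\sqrt{\frac{F(v)}{W_j}}.$$

Now $\langle v\mid r_j\rangle=\nu_j(v)+\cos a_j\,\big(\alpha_{m+1}(v)-\beta_m(v)\big)$ and $\langle v\mid r_j\rangle\ge-1$. Hence (a) follows from (4.4), applied with $\nu=\nu_j(v)$.

*Property (b).* For $j$ in stage $m\ge2$, let $c'\in\{0,1\}$ have the parity of $m-1$ and set

$$q_j=p_j+\vartheta_m^2\sin a_j\,f_m+\eta_{m-1}\cos a_j\,e_{c'}-\sum_{l=j_m}^js_l\sin(a_j-a_l)\,e_{k(l)}+\zeta_je_2.$$

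Here $\zeta_j$ is chosen so that the first component of $Bq_j$ vanishes. The vector $h-Rh$ is orthogonal to $p_j$ and has coefficient $\omega_2$ on $e_2$. Therefore $\zeta_j=O(\theta_j^2)$ and $\|q_j-p_j\|=O(\theta_j^2)$.

At $q_j$ we have $\alpha_m=\cos a_j$ and $\alpha_{m+1}=\beta_m=\sin a_j$, while all the other $\alpha_{m'}$ and $\beta_{m'}$ vanish. The contributions to $\|Bq_j\|^2$ are as follows.

- The components of types 1 and 2 vanish.
- For $l$ in stage $m$, $\nu_l(q_j)=\sin(a_j-a_l)$. The components of type 3 with $l\le j$ vanish, and those with $l>j$ contribute at most $\sum_{i\ge1}2^{-i}i^2W_j\theta_j^2=6W_j\theta_j^2$.
- The components of type 3 in stage $m+1$ contribute at most $2V_{m+1}\le2\kappa_m$. Those in the remaining stages vanish.
- The components of type 4 contribute at most $2\kappa_m$.

Finally, $\mathcal D(q_j)\le(3+L_m)\kappa_m$ as soon as $|\zeta_j|\le1$. By (4.7), $F(q_j)=O(W_j\theta_j^2)$.

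Lemmas 4.2 and 2.4 show that $(\varrho_k)$ is not admissible. This completes the proof of Theorem 4.1. $\square$

## 5 Applications to a single rule

Let now $\varrho_k\equiv\varrho$ and $g=\mathrm{Id}-\varrho$. We call $\varrho$ admissible if this constant sequence is. For a nonincreasing function $\chi\colon\,]0,s_0]\to[0,+\infty[$, set

$$\mathcal I(\chi)=\int_0^{s_0}\frac{ds}{s\,(1+\chi(s))^2}.\tag{5.1}$$

### 5.1 An integral test

**Proposition 5.1** *Suppose that $0<g(2s)\le Mg(s)$ and $|g(-s)|\le e^{-\chi(s)}g(s)$ on $]0,s_0]$, where $\chi\ge0$ is nonincreasing and $\mathcal I(\chi)<+\infty$. Then $\varrho$ is not admissible.*

*Proof.* Take $h=0$ and write $D=D_{\varrho,0}$. Since $\chi(s)\to+\infty$ as $s\downarrow0$, condition (C) fails and (4.5) is available. With $Q=1+\log_2M$, we have

$$D(\lambda s)\ge M^{-1}\lambda^QD(s),\qquad D(-s)\le e^{-\chi(s)}D(s)\qquad(0<\lambda\le1,\ 0<s\le s_0).\tag{5.2}$$

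For large $j$, set $b(j)=\chi(2^{-j/(2Q)})$. This sequence is nondecreasing and $\sum b(j)^{-2}<+\infty$. Take $j_1$ large, with $b(j_1)\ge16$, and set

$$L_1=2,\qquad L_{m+1}=\min\{2L_m,\ \lfloor b(j_{m+1})/8\rfloor\}.$$

Then $(L_m)$ is nondecreasing, $8L_m\le b(j_m)$, and $L_m\le2j_m$. The terms $1/L_{m+1}$ with $L_{m+1}=2L_m$ are dominated by a geometric series. The others satisfy

$$\frac1{L_{m+1}}\le\frac{2L_m}{L_{m+1}^2}\le512\sum_{j_m\le j<j_{m+1}}b(j)^{-2}.$$

Thus $\sum1/L_m<+\infty$.

Set $W_j=2^{-j}$ and define $s_j>0$ by $D(\theta_js_j)=W_j$. Since $\theta_j\ge\pi/(4j)$, (5.2) gives $s_j\le Cj2^{-j/Q}$, with $C$ independent of $j_1$. Hence $s_j\le2^{-j/(2Q)}\le s_0$ if $j_1$ is large enough. For $j$ in stage $m$, (5.2) then yields

$$D(-s_j)\le Me^{-8L_m}\theta_j^{-Q}W_j.\tag{5.3}$$

Choose distinct indices $k(j)$ and unit vectors $y_m$ such that the supports of the $y_m$ are disjoint and avoid the $k(j)$, and $\mathcal D(y_m)\le2^{-j_{m+1}}L_m^{-2}$. Define

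$$Bv=\Big(\sqrt{W_j}\,\big(v(k(j))/s_j+\langle v\mid r_j\rangle\big)\Big)_{j\ge j_1}.$$

This is a Hilbert–Schmidt operator because $W_j\le\theta_j^2s_j^2$. Property (a) of Lemma 4.2 follows from (4.4).

For (b), let $j$ be in stage $m\ge2$ and set

$$q_j=p_j-\sum_{l\le j}s_l\langle p_j\mid r_l\rangle e_{k(l)}.$$

For $l\le j$, the product $\langle p_j\mid r_l\rangle$ lies in $[0,1]$, and it vanishes unless $l$ is in stage $m-1$ or $m$. Since $L_m\le4j_{m-1}$, we get $\|q_j-p_j\|\le\sum_{l\ge j_{m-1}}s_l=O(\theta_j^2)$.

At most $2L_m$ indices $l$ contribute, each with $j-l\le2L_m$ and with stage length at least $L_m/2$. By (5.3),

$$\mathcal D(q_j)\le\mathcal D(y_m)+\mathcal D(y_{m+1})+2L_mMe^{-4L_m}\theta_j^{-Q}4^{L_m}W_j=O(W_j\theta_j^2).$$

The components of $Bq_j$ with $l\le j$ vanish. For $l>j$, we have $|\langle p_j\mid r_l\rangle|\le\|p_j-p_l\|\le(l-j)\theta_j$. Hence $\|Bq_j\|^2\le6W_j\theta_j^2$, and Lemmas 4.2 and 2.4 apply. $\square$

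**Theorem 5.2** *Let $\varrho$ be a rule such that $g=\mathrm{Id}-\varrho$ vanishes only at 0, and suppose that:*

*(i) for every $r>0$, there exists $M\ge1$ such that*

$$M^{-1}\big(g(t)-g(t-s)\big)\le g(t+s)-g(t)\le M\big(g(t)-g(t-s)\big)\qquad(0<s\le|t|\le r);$$

*(ii) $g(\xi)=O(|\xi|^{1+\delta})$ as $\xi\to0$, for some $\delta>0$;*

*(iii) $\chi\colon s\mapsto\log\big(g(s)/|g(-s)|\big)$ is nonnegative and nonincreasing on some interval $]0,s_0]$.*

*Then $\varrho$ is admissible if and only if $\mathcal I(\chi)=+\infty$.*

*Proof.* Taking $s=t$ in (i) shows that Proposition 5.1 applies if $\mathcal I(\chi)<+\infty$. Assume that $\mathcal I(\chi)=+\infty$, and let $(w_n)$ satisfy (2.5).

Set $G_t(s)=g(t+s)-g(t)$. We claim that, for $t$ and $s$ in a fixed bounded set and every $\sigma\in\,]0,s_0]$,

$$|G_t(-s)|\le Ce^{\chi(\sigma)}|G_t(s)|+C\sigma^\delta|s|.\tag{5.4}$$

For $|s|\le|t|$ this follows from (i). If $|s|>|t|$, then $|G_t(-s)|\le g(2|s|)+|g(-2|s|)|$. Cut each of $[0,2|s|]$ and $[-2|s|,0]$ into eight equal pieces. The segment from $t$ to $t+s$ contains one of them, so (i) gives

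$$|G_t(s)|\ge C^{-1}\min\{g(2|s|),\,|g(-2|s|)|\}.$$

Now (5.4) follows from (ii) if $2|s|<\sigma$, from (iii) if $\sigma\le2|s|\le s_0$, and from $g(\pm s_0)\ne0$ otherwise.

Integrating (5.4) and summing over the coordinates, we obtain $F(-w)\le Ce^{\chi(\sigma)}F(w)+C\sigma^\delta$ for $\|w\|\le\|w_0\|$. For large $j$, set

$$u_j=w_{2^j},\qquad b(j)=1+\lceil2\chi(2^{-j/\delta})\rceil.$$

Then $b$ is nondecreasing and $\sum b(j)^{-2}=+\infty$. By (2.6), $F(u_j)\le C2^{-j}$. Taking $\sigma=2^{-j/\delta}$, we get

$$F(-u_{j+b(j)})\le C2^{-j}.\tag{5.5}$$

Using (2.6) with $y=u_j$ and then with $y=0$, we also have

$$\|u_{j+1}-u_j\|^2\le2^{j+1}F(u_j)\le2\big(\|u_{j-1}\|^2-\|u_j\|^2\big),$$

so these squares are summable. Starting from a large $k_0$, let $k_{m+1}=k_m+b(k_m)$. The Cauchy–Schwarz inequality and the monotonicity of $b$ give

$$\sum_m\frac{\|u_{k_{m+1}}-u_{k_m}\|^2}{b(k_m)}<+\infty,\qquad\sum_m\frac1{b(k_m)}\ge\sum_{j\ge k_0}\frac1{b(j)^2}=+\infty.$$

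Hence $u_{j+b(j)}-u_j\to0$ along a subsequence.

Fix $i$ and $l$. By (2.6) and (5.5), for large $j$,

$$\|u_{j-l}+u_{j+b(j)}\|^2\le\|u_i+u_{j+b(j)}\|^2+C2^{-l}.$$

Let $\rho=\lim\|w_n\|$ and let $\bar w$ be the weak limit of $(w_n)$. Since $u_{j-l}-u_j\to0$, passing to the limit along the subsequence yields

$$4\rho^2\le\|u_i\|^2+2\langle u_i\mid\bar w\rangle+\rho^2+C2^{-l}.$$

Letting $i,l\to+\infty$ gives $\rho\le\|\bar w\|$. Therefore $w_n\to\bar w$. $\square$

**Example 5.3** Let $a\in\,]0,1]$. For $0<s\le1/e$, set

$$g(s)=s^3,\qquad g(-s)=-s^3\exp\big(-(\log(1/s))^a\big).$$

Put $g(0)=0$ and extend $g$ by its tangent lines at $\pm1/e$. Then $0\le g'\le1$. On each half-line, $g'$ is comparable to a nondecreasing doubling function of $|\xi|$, which gives (i). By Theorem 5.2, the rule $\mathrm{Id}-g$ is admissible if and only if $a\le1/2$.

Both (C) and (S) fail for every $a$; for (S), take $t=0$ and $s>0$ small in (2.3). So when $a\le1/2$, soft thresholding three coefficients turns an admissible sequence into one that is not. The reference to soft thresholders in Theorem 4.1 therefore cannot simply be dropped.

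### 5.2 Rules of power type

Say that $g$ has *order* $p\in[1,+\infty[$ on one side of 0 if, almost everywhere near 0 on that side, $g'(\xi)$ lies between two positive multiples of $|\xi|^{p-1}$. Say that it has order $+\infty$ if it vanishes there. Every semialgebraic or piecewise analytic rule has an order on each side.

**Corollary 5.4** *Let $\varrho$ be a rule such that $\mathrm{Id}-\varrho$ has order $p_+$ to the right of 0 and order $p_-$ to the left. Whatever its behavior away from 0, $\varrho$ is admissible if and only if $p_+=p_-$.*

*Proof.* If the orders agree, then near 0 the function $g'$ is zero or a doubling weight. The first observation in Example 2.3 gives (S), and Theorem 4.1 applies.

Otherwise, after changing the signs of the basis vectors, we may assume that $p_+<p_-$. Proposition 5.1 then applies with $\chi(s)=\delta\log(1/s)$, for small $\delta>0$ and $s_0>0$. $\square$

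**Example 5.5** Let $\phi(\xi)=(\xi^+)^p+(\xi^-)^q$ with $p,q\in[1,+\infty[$. The orders of $\mathrm{Id}-\operatorname{prox}_\phi$ are $\max\{1,p-1\}$ and $\max\{1,q-1\}$. Hence $\operatorname{prox}_\phi$ is admissible if and only if $\max\{p,q\}\le2$ or $p=q$.
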